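\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ind}{Ind}

\title{Computing All Permutation Equivariant Layers in $N^{4/3+\eps}$ Operations through the Irreducible Representations of a Subgroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many arithmetic operations are needed to apply an equivariant linear layer. When a group acts transitively on $N$ coordinates, parameter-sharing leaves at most $N$ weights, but the layer is still a dense $N\times N$ matrix. Fast algorithms based on irreducible representations have so far been designed for particular families of actions. We show that, for every finite group and every pair of transitive actions on at most $N$ points, the layer and its gradients can be computed with $O(N^{4/3+\eps})$ operations. In particular, this bound holds for multiplying a vector by the adjacency matrix of any vertex-transitive graph.

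The algorithm avoids decomposing the feature space under the full group. We prove that there is always a subgroup with $O(\sqrt N)$ orbits whose irreducible decompositions can be computed quickly. We then use the rest of the group to turn a single input into a batch of sparse inputs. We also show that for almost all $N$, every transitive group of degree $N$ admits the exponent $\omega/2\le 9/8$, where $\omega$ is the exponent of matrix multiplication. No bound which holds for all groups can have a smaller exponent than $\omega/2$.
\end{abstract}

\section{Introduction}

Networks for sets, graphs and weight spaces are built from linear maps which commute with a group of permutations \citep{deepsets,ign,dws}. These maps are usually described by parameter-sharing \citep{param}: entries of the weight matrix which lie in the same orbit are tied together. For a transitive action on $N$ points, this reduces the number of weights from $N^2$ to at most $N$. However, multiplying by the tied matrix in the usual way still takes $N^2$ operations.

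\citet{source} advocate a different description, in which the input is decomposed into irreducible representations and the layer is read off from Schur's lemma. They carry this out for sets, graphs, weight spaces and wreath products, and for graphs they give a decomposition algorithm of linear complexity. They also identify the main obstacle to using the method more widely: the decomposition has to be worked out anew for each symmetry. This raises a basic question. Does symmetry always make a layer much cheaper to compute, or is this a special property of the familiar examples?

In this paper, we show that it always does. A layer between transitive actions on at most $N$ points can be applied at essentially the cost of multiplying an $N^{1/2}\times N^{1/2}$ matrix by an $N^{1/2}\times N^{3/4}$ matrix. This cost is $O(N^{4/3+\eps})$ by the recent bounds of \citet{uznanski}, and $O(N^{1.399})$ by the earlier bounds of \citet{legall}. To the best of our knowledge, no subquadratic bound covering all permutation actions has been published. The closest result is the theorem of \citet{umans}, which covers every group, but only in its regular action.

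The difficult groups are those which involve groups of Lie type over large fields. We pass to a subgroup which has no such composition factors, and has only $O(\sqrt N)$ orbits. This step is not enough, since a layer which is equivariant to the subgroup can have $N^{3/2}$ parameters, and merely reading them would be too slow. We therefore use the symmetry which was given up in a second way: we cut the input into about $N^{1/4}$ pieces, and move all of them into one small invariant subset of the subgroup. Only a small part of the layer is then needed, and it is applied to many vectors at once. The contributions of this paper are as follows:
\begin{itemize}
\item We prove the bound $O(N^{4/3+\eps})$ for all finite groups and all transitive actions (Theorem~\ref{thm:main}).
\item We prove that every finite group has a subgroup which has few orbits and admits fast irreducible decompositions (Theorems~\ref{thm:tame} and~\ref{thm:subgroup}).
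\item We prove that for a set of degrees $N$ of density one, the exponent can be lowered to $\omega/2$ for all transitive groups of degree $N$ (Theorem~\ref{thm:almost}).
\end{itemize}
The worst-case exponent is at least $\omega/2$, and we do not close the remaining gap. Our results are asymptotic operation counts in exact arithmetic, with constants precomputed from the group.

\section{Related work}

\paragraph{Equivariant Layers Via Irreducibles.}
Descriptions of layers in terms of irreducibles appear in \citet{kondor}, \citet{thiede} and \citet{source}. Faster implementations were obtained for tensor representations by \citet{pearce}, and for cyclic groups by \citet{flash}. These implementations rely on the structure of the specific action.

\paragraph{Generalized Fourier Transforms.}
Decomposing the regular representation of $G$ is the same as computing its Fourier transform. Following \citet{beth}, \citet{clausen}, \citet{baum} and \citet{hsu}, \citet{umans} obtained the bound $O(|G|^{\omega/2+\eps})$. For regular actions this is better than our general bound. For other actions, $|G|$ can be exponential in $N$ or larger. Fast transforms are known for particular families, including distance-transitive graphs \citep{driscoll}, quotients of Weyl groups \citep{maslen}, and $S_n/S_{n-k}$ \citep{huhne}. \citet{puschel} gave a recursive decomposition of monomial representations of solvable groups. Our Appendix~\ref{app:tame} uses two ideas from this literature: bases adapted to a chain of subgroups, and Clifford theory. The additional work is to bound the cost in terms of $N$ rather than $|G|$.

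\paragraph{Batching and Large Subgroups.}
Turning one evaluation into a matrix product is the baby-step giant-step idea of \citet{brent}. Covering by random translates was used for group Fourier transforms by \citet{hsu}. Theorem~\ref{thm:subgroup} is reminiscent of the theorem of \citet{lev} on subgroups of order at least $\sqrt{|G|}$. Its proof lifts Borel subgroups by the Frattini argument, a standard device (see e.g.\ \citealp{aschbacher}).

\section{Preliminaries}

All groups are finite, and $N\ge2$. A \emph{$G$-set} is a finite set $X$ with an action of $G$, and $\CC^X$ is the corresponding permutation representation, with standard basis $(e_x)_{x\in X}$. A \emph{layer} is a $G$-equivariant linear map $T:\CC^X\to\CC^Y$. Its matrix is constant on each orbit of $G$ on $Y\times X$, and we call these constants its \emph{weights}. We consider transitive $X$ and $Y$. A general layer consists of one such block for each pair of orbits.

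\paragraph{Schur's lemma.}
A \emph{system of models} for $G$ is a choice of one matrix representation $\rho$, of dimension $d_\rho$, from each isomorphism class of irreducible complex representations. A \emph{decomposition} of a representation $\V$ is an equivariant isomorphism
\[
F:\V\to\bigoplus_\rho \CC^{d_\rho\times m_\rho},
\]
where $g$ acts on the $\rho$ summand by left multiplication by $\rho(g)$. Decompositions of several spaces give a decomposition of their direct sum, by concatenating columns. By Schur's lemma, once two spaces are decomposed using the same models, the equivariant maps between them are exactly
\begin{equation}\label{eq:schur}
(A_\rho)_\rho\mapsto (A_\rho\Lambda_\rho)_\rho ,
\end{equation}
with arbitrary matrices $\Lambda_\rho$ of the appropriate sizes. In particular, two decompositions of the same space differ by one invertible $m_\rho\times m_\rho$ matrix for each $\rho$.

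\paragraph{Counting operations.}
As in \citet{umans}, we count gates in an arithmetic circuit over $\CC$. The circuit may depend on $G,X,Y$. We say that it \emph{evaluates the layers} from $X$ to $Y$ if it receives the weights of $T$ and a vector $f\in\CC^X$, and outputs $Tf$. Thus no preprocessing of the weights is allowed. Real layers can be evaluated over the reals with a constant overhead, by storing real and imaginary parts.

\paragraph{Matrix multiplication.}
Let $\omega(a)$ be the infimum of the exponents $\tau$ such that an $n\times n$ matrix can be multiplied by an $n\times\lceil n^a\rceil$ matrix with $O(n^\tau)$ operations. Thus $\omega=\omega(1)$. For $\xi\ge0$ we define
\[
\beta(\xi)=\tfrac12\,\omega(1+2\xi),\qquad \lambda(\xi)=\beta(\xi)-1-\xi .
\]
Counting output entries shows that $\lambda(\xi)\ge0$. By definition, for every $\eps>0$,
\begin{equation}\label{eq:mm}
\text{a product of shape } n\times n\times\lceil n^{1+2\xi}\rceil \text{ costs } O\!\left(n^{2+2\xi}N^{\lambda(\xi)+\eps}\right)\text{ when } n\le 2\sqrt N .
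\end{equation}
Extending the bound $\omega\le9/4$ of \citet{openai}, \citet{uznanski} proved that $\omega(a)\le 1+a+1/(4a)$ for $a\ge1/2$ (see also \citealp{amanov}). This gives
\begin{equation}\label{eq:numbers}
\beta(\xi)\le 1+\xi+\frac1{8(1+2\xi)},\qquad\text{so}\qquad
\beta(0)\le\frac98,\quad \beta(\tfrac14)\le\frac43,\quad \beta(\tfrac12)\le\frac{25}{16}.
\end{equation}
\citet{legall} proved $\omega(3/2)\le 2.796537$, which gives $\beta(1/4)<1.399$. These results are used only to put numbers on our exponents.

\paragraph{Simple groups.}
By the classification, a finite simple group is cyclic, alternating, of Lie type, or one of finitely many others. We do not count a group as being of Lie type if it is isomorphic to an alternating group. A simple group $S$ of Lie type has a field parameter $q$, which is a power of a prime $p$, and a rank $\ell$, which we take to be that of the underlying algebraic group. We need two facts.
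\begin{enumerate}
\item[(S1)] The least index $\iota(S)$ of a proper subgroup satisfies $\iota(S)\ge c_0q^{\ell/2}$, for an absolute constant $c_0>0$. This is a weak form of the bounds of \citet{landazuri}.
\item[(S2)] The normalizer $B$ of a Sylow $p$-subgroup, called a Borel subgroup, is solvable. The number of double cosets $BgB$ is the order of the Weyl group, and is bounded in terms of $\ell$ \citep{carter}.
\end{enumerate}
We call a group \emph{$(N,\delta)$-tame} if it has no composition factor of Lie type with $q>N^\delta$. Solvable groups and symmetric groups are tame for all $N,\delta$, and so are their direct and wreath products.

\section{Computing layers using a subgroup}

We now show how to evaluate $G$-equivariant layers when decompositions are available only for a subgroup $L\le G$.

\subsection{From one input to a batch}

We begin by finding an $L$-invariant subset of $X$ which has few orbits, and few of whose translates cover $X$.

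\begin{lemma}\label{lem:window}
Let $X$ be a transitive $G$-set with $|X|\le N$, on which $L\le G$ has $t$ orbits. There is a union $W$ of $r\le\lceil\sqrt t\rceil$ orbits of $L$ such that $r|W|\le4N$, and $X$ is covered by $s=r\lceil1+\ln N\rceil$ translates $g_1W,\ldots,g_sW$ with $g_i\in G$.
\end{lemma}
\begin{proof}
Let $W_j$ be the union of the $j$ largest orbits, so that $|W_j|\ge j|X|/t$. Let $r$ be the least integer with $r|W_r|\ge|X|$, and set $W=W_r$. Then $r\le\lceil\sqrt t\rceil$. If $r=1$ then $r|W|\le N$. Otherwise $r\le2(r-1)$ and $|W_r|\le2|W_{r-1}|$, so $r|W|<4|X|$ by minimality.

By transitivity, a uniformly random translate of $W$ contains a given point with probability $|W|/|X|\ge1/r$. The point is missed by $s$ independent translates with probability at most $e^{-s/r}<1/N$. A union bound concludes the proof.
\end{proof}

Assign each point of $X$ to one translate which contains it. Then every $f\in\CC^X$ can be written as $f=\sum_i g_if_i$ with $f_i\in\CC^W$, where the entries of $f_i$ are entries of $f$ or zeros. By equivariance,
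\begin{equation}\label{eq:batch}
Tf=\sum_{i=1}^s g_i\,(Tf_i).
\end{equation}
Up to $sN$ additions, it therefore suffices to apply the restriction of $T$ to $\CC^W$ to $s$ vectors.

This is useful even when $L$ is trivial. In that case $|W|\le\lceil\sqrt N\rceil$, and the vectors $Tf_i$ are the rows of a matrix product of shape $s\times|W|\times|Y|$. We obtain the exponent $\beta(1/2)\le25/16$ with no representation theory, by a direct adaptation of \citet{brent}. For larger $L$, the restricted map is still $L$-equivariant, so we can also apply Schur's lemma to it.

\subsection{Decompositions for tame groups}

The next theorem supplies the decompositions we need. The same models serve all orbits, which is what allows us to use \eqref{eq:schur} between different orbits.

\begin{theorem}\label{thm:tame}
For every $\xi\ge0$ and $\eps>0$ there is $\delta>0$ such that every $(N,\delta)$-tame group $L$ has a system of models with the following property. For every transitive $L$-set $Z$ with $|Z|\le N$, there is a decomposition $F_Z$ of $\CC^Z$ such that $F_Z$ and $F_Z^{-1}$ can be applied to any $k\ge N^\xi$ vectors with
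\[
O\!\left(k\,|Z|\,N^{\lambda(\xi)+\eps}\right)
\]
operations. The implied constant depends only on $\xi$ and $\eps$.
\end{theorem}
The proof is given in Appendix~\ref{app:tame}. It reduces the problem to simple groups, losing only a factor of $O(\log^2N)$ however long the composition series of $L$ is. Each non-abelian tame simple group is then handled by a chain of subgroups along which orbits split slowly.

\subsection{The algorithm}

\begin{theorem}\label{thm:algorithm}
For every $\xi\ge0$ and $\eps>0$ there is $\delta>0$ such that the following holds. Let $X,Y$ be transitive $G$-sets of size at most $N$. Suppose that $G$ has an $(N,\delta)$-tame subgroup $L$ with at most $CN^{2\xi}$ orbits on $X$. Then the layers from $X$ to $Y$ can be evaluated with $O(N^{\beta(\xi)+\eps})$ operations. The implied constant depends only on $\xi,\eps,C$.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda(\xi)$. It suffices to prove the bound with an additional factor of $\log N$, and then decrease $\eps$. Take $\delta$ and the models for $L$ from Theorem~\ref{thm:tame}. Take $W,r,s$ from Lemma~\ref{lem:window}, so that
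\begin{equation}\label{eq:sizes}
r\le s=O(N^\xi\log N),\qquad s|W|=O(N\log N).
\end{equation}
Decomposing each $L$-orbit gives decompositions
\[
F_W:\CC^W\to\bigoplus_\sigma\CC^{d_\sigma\times n_\sigma},\qquad
F_Y:\CC^Y\to\bigoplus_\sigma\CC^{d_\sigma\times m_\sigma},
\]
where $\sigma$ runs over the models of $L$. Applying these maps or their inverses to at most $s$ vectors costs $O(N^{\beta(\xi)+\eps}\log N)$. Here we pad the batch with zeros if it has fewer than $N^\xi$ vectors.

By Frobenius reciprocity, $\sigma$ occurs at most $d_\sigma$ times in a transitive permutation representation. Hence $n_\sigma\le rd_\sigma$. Since also $n_\sigma d_\sigma\le|W|$, we have
\begin{equation}\label{eq:mult}
n_\sigma\le sd_\sigma,\qquad n_\sigma^2\le r|W|\le4N .
\end{equation}
In these coordinates, the restriction of $T$ to $\CC^W$ has the form \eqref{eq:schur}, with matrices $\Lambda_\sigma\in\CC^{n_\sigma\times m_\sigma}$.

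\emph{Step 1: computing $\Lambda_\sigma$ from the weights.} Choose a point $z$ in each $L$-orbit $Z\subseteq W$. The $\sigma$ component of $F_Ze_z$ has full column rank. Indeed, the translates of $e_z$ span $\CC^Z$, so a vector in the kernel of this matrix is in the kernel of every matrix of the same size. We can therefore choose a set of its rows which forms an invertible square matrix. We modify $F_Z$ by multiplying its $\sigma$ component from the right by the inverse of that matrix. The matrix has some size $n\le\min(d_\sigma,\sqrt N)$, and in a batch of $k\ge N^\xi$ vectors it acts on $kd_\sigma\ge n^{1+2\xi}$ rows. By \eqref{eq:mm}, the modification does not change the cost bound for $F_Z$.

After this normalization, the chosen rows of the $\sigma$ component of $F_Ze_z$ form an identity matrix. By \eqref{eq:schur}, the same rows of the $\sigma$ component of $F_Y(Te_z)$ are exactly the rows of $\Lambda_\sigma$ which belong to $Z$. The entries of $Te_z$ are weights of $T$. Thus all the $\Lambda_\sigma$ are obtained by applying $F_Y$ to $r$ vectors.

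\emph{Step 2: applying $\Lambda_\sigma$.} Apply $F_W$ to the vectors $f_1,\ldots,f_s$ from \eqref{eq:batch}. For each $\sigma$ with $n_\sigma>0$, stack their $\sigma$ components into an $sd_\sigma\times n_\sigma$ matrix, and multiply it by $\Lambda_\sigma$. By \eqref{eq:mult}, this product splits into
\[
O\!\left(\frac{sd_\sigma}{n_\sigma}\left(\frac{m_\sigma}{n_\sigma^{1+2\xi}}+1\right)\right)
\]
products of the shape in \eqref{eq:mm}, with $n=n_\sigma\le2\sqrt N$. Its cost is therefore
\[
O\!\left(N^{\lambda+\eps}\left(sd_\sigma m_\sigma+sd_\sigma n_\sigma N^\xi\right)\right).
\]
We have $\sum_\sigma d_\sigma m_\sigma=|Y|$ and $\sum_\sigma d_\sigma n_\sigma=|W|$. By \eqref{eq:sizes}, the total over all $\sigma$ is $O(N^{1+\xi+\lambda+\eps}\log N)$, and $1+\xi+\lambda=\beta(\xi)$.

\emph{Step 3: assembling the output.} Apply $F_Y^{-1}$ to the $s$ results to obtain $Tf_1,\ldots,Tf_s$, and form the sum \eqref{eq:batch} with at most $sN$ additions.
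\end{proof}

\section{General permutation groups}

Next, we show that the assumption of Theorem~\ref{thm:algorithm} always holds with $\xi=1/4$.

\begin{theorem}\label{thm:subgroup}
For every $\delta>0$ there is a constant $C_\delta$ such that, for every $N$, every finite group $G$ has an $(N,\delta)$-tame subgroup with at most $C_\delta\sqrt{|X|}$ orbits on every transitive $G$-set $X$ of size at most $N$.
\end{theorem}
\begin{proof}
We may assume that $N$ is large in terms of $\delta$, as otherwise the trivial subgroup will do. Call a simple group \emph{wild} if it is of Lie type with $q>N^\delta$. Suppose that $S$ is wild and $\iota(S)\le N$. By (S1), its rank is $O(1/\delta)$ and $\iota(S)\ge N^{\delta/4}$. By (S2), a Borel subgroup of $S$ has at most $w$ double cosets, where $w$ depends only on $\delta$. Setting $\eta=4\log w/(\delta\log N)$, we get
\begin{equation}\label{eq:eta}
w\le\iota(S)^\eta,\qquad N^\eta=w^{4/\delta}.
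\end{equation}

We first claim that if $M=S^a$ with $S$ wild, and $Z$ is a transitive $M$-set of size $b\le N$, then the product $B^a$ of Borel subgroups has at most $b^{1/2+\eta}$ orbits on $Z$. The kernel of the action is a product of simple factors, so we can assume that the action is faithful. We can also assume $b>1$.

Let $K$ be a point stabilizer, and let $S_1,\ldots,S_i$ be a minimal family of factors whose product is transitive. By minimality, all inclusions in
\[
K<KS_1<\cdots<KS_1\cdots S_i=M
\]
are strict. Each index is the index of a proper subgroup of $S$, so $\iota(S)^i\le b$. The product of the remaining factors commutes with a transitive group, and so acts freely. Hence $|S|^{a-i}\le b$, and altogether $\iota(S)^a\le b^2$.

The number of orbits of $B^a$ on $Z$ is the inner product of the permutation characters of $M/B^a$ and $M/K$. Their squared norms count double cosets, and are at most $w^a$ and $b$ respectively. By the Cauchy--Schwarz inequality and \eqref{eq:eta}, the number of orbits is at most
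\[
w^{a/2}\sqrt b\le\iota(S)^{a\eta/2}\sqrt b\le b^{1/2+\eta}.
\]
This proves the claim.

We now show, by induction on $|G|$, that $G$ has a tame subgroup $L$ with at most $|X|^{1/2+\eta}$ orbits on every transitive $G$-set $X$ of size at most $N$. By \eqref{eq:eta}, this proves the theorem. For the trivial group there is nothing to prove. Otherwise, let $M$ be a minimal normal subgroup, so that $M=S^a$ for a simple group $S$. Let $H/M$ be the subgroup of $G/M$ given by the induction hypothesis. The $M$-orbits in $X$ have a common size $b$ and form a transitive $G/M$-set. Thus $H$ has at most $(|X|/b)^{1/2+\eta}$ orbits on the set of $M$-orbits.

If $S$ is not wild, then $H$ is tame, and we take $L=H$. If $S$ is wild of characteristic $p$, let $L$ be the normalizer in $H$ of a Sylow $p$-subgroup of $M$. By the Frattini argument, $LM=H$. Moreover, $L\cap M=B^a$ is solvable and $L/(L\cap M)\cong H/M$, so $L$ is tame. Since $LM=H$, the groups $L$ and $H$ have the same orbits on the set of $M$-orbits. Choose one $M$-orbit $Z$ from each of these. Every $L$-orbit in $X$ meets one of the chosen sets $Z$, and so contains one of the orbits of $B^a$ on it. By the claim, $L$ has at most $(|X|/b)^{1/2+\eta}\,b^{1/2+\eta}$ orbits on $X$.
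\end{proof}

We can now deduce our main result.

\begin{theorem}\label{thm:main}
Let $\eps>0$. For every finite group $G$ and all transitive $G$-sets $X,Y$ of size at most $N$, the layers from $X$ to $Y$ can be evaluated with
\[
O\!\left(N^{\omega(3/2)/2+\eps}\right)\le O\!\left(N^{4/3+\eps}\right)
\]
operations, where the implied constant depends only on $\eps$. Given also $h\in\CC^Y$, the same bound holds for computing the gradient of $h^\top Tf$ with respect to $f$ and the weights of $T$.
\end{theorem}
\begin{proof}
Take $\delta$ from Theorem~\ref{thm:algorithm} with $\xi=1/4$, and apply that theorem to the subgroup from Theorem~\ref{thm:subgroup}. The numerical bound follows from \eqref{eq:numbers}. The statement on gradients follows because all first derivatives of a polynomial can be computed at a constant multiple of the cost of the polynomial \citep{baur}.
\end{proof}

\paragraph{Examples.}
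\begin{enumerate}
\item \textbf{Vertex-transitive graphs.} The adjacency matrix of a vertex-transitive graph on $N$ nodes is a layer for its automorphism group. So are its distance matrix, its heat kernel, and the pseudo-inverse of its Laplacian. Each of these matrices can be applied to a vector with $O(N^{4/3+\eps})$ operations, however dense the graph is.
\item \textbf{Multi-permutation groups.} The symmetry groups of sets, graphs and weight spaces, and their wreath products with $S_k$, are tame. For any of their transitive actions we can take $L=G$ and $\xi=0$, which gives the exponent $\omega/2$.
\item \textbf{An action which is not tame.} Let $G=\mathrm{SL}_2(q^5)$ act on the cosets of $K=\mathrm{SL}_2(q)$, so that $N=\Theta(q^{12})$. Let $L$ be the solvable group of upper triangular matrices. Its orbits correspond to the orbits of $K$ on the projective line over $\FF_{q^5}$. A non-central element of $K$ fixes only points of degree at most two over $\FF_q$, so there are $O(q^2)=O(N^{1/6})$ orbits. Theorem~\ref{thm:algorithm} gives the exponent $\beta(1/12)\le25/21$.
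\end{enumerate}

\paragraph{Beyond $4/3$.}
The exponent in Theorem~\ref{thm:main} cannot be lower than $\omega/2$, for a standard reason. Consider the regular action of $S_n$, with $N=n!$. There are at most $2^n$ irreducibles, so one of them has dimension and multiplicity $d\ge N^{1/2-o(1)}$. By \eqref{eq:schur}, a circuit which evaluates the layers multiplies two arbitrary $d\times d$ matrices, after linear changes of its inputs and outputs. Linear changes use no products of two variable quantities, and matrix multiplication requires at least $d^\omega/2$ such products \citep[Chapters 14--15]{bcs}. The circuit thus has at least $N^{\omega/2-o(1)}$ gates.

For most degrees, the exponent $\omega/2$ is achieved by all groups.

\begin{theorem}\label{thm:almost}
For every $\eps>0$ there is a set of integers $N$ of natural density one with the following property. For every finite group $G$ and every transitive $G$-set $X$ of size $N$, a decomposition of $\CC^X$ can be computed, and the layers from $X$ to itself can be evaluated, with $O(N^{\omega/2+\eps})$ operations.
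\end{theorem}
The proof is given in Appendix~\ref{app:almost}.

\paragraph{Conclusion.}
We have shown that every transitive permutation symmetry reduces the cost of a linear layer from $N^2$ to $O(N^{4/3+\eps})$. Irreducible representations are used for a subgroup, and the remaining symmetry is used to reuse a small part of the weight matrix. The proofs treat matrix multiplication as a black box, and with the schoolbook algorithm they still give the exponent $7/4$. The main question left open is whether $\omega/2$ is achievable for all groups in all degrees. The third example above is a concrete action for which we do not know the answer.

\appendix

\section{Irreducible decomposition for tame groups}\label{app:tame}

In this section we prove Theorem~\ref{thm:tame}. We fix $N$ and $\xi$, and write $\lambda=\lambda(\xi)$. The cost \emph{per entry} of a computation is its number of operations divided by its number of inputs.

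\subsection{Bundles and their cost}

Passing to quotient groups takes us outside the class of permutation representations, so we work with a larger class. An \emph{$\alpha$-representation} of a group $H$ is a map $\pi$ to invertible operators with $\pi(1)=I$ and $\pi(g)\pi(h)=\alpha(g,h)\pi(gh)$, where $\alpha:H\times H\to\CC^\times$ is a cocycle. For fixed $\alpha$, Maschke's theorem, Schur's lemma and Frobenius reciprocity hold as usual. We define models and decompositions as before.

A \emph{bundle} over a transitive $H$-set $X$ is an $\alpha$-representation $\V=\bigoplus_{x\in X}\V_x$ with $\pi(h)\V_x=\V_{hx}$, together with a basis of each fiber $\V_x$. Vectors are given by their coordinates in these bases. We write $u=\dim\V_x\ge1$, and $\V_Z=\bigoplus_{x\in Z}\V_x$ for $Z\subseteq X$. A bundle is induced from the action of a point stabilizer on a fiber. By Frobenius reciprocity and a dimension count, its multiplicities satisfy
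\begin{equation}\label{eq:frob}
m_\rho\le d_\rho u,\qquad m_\rho d_\rho\le|X|u .
\end{equation}

A bundle for a subgroup $H\le G$ is \emph{admissible in $G$} if
\[
[G:H]\,|X|\,u^2\le N .
\]
We say that a decomposition $F$ of a bundle has \emph{cost at most $A$} if, for every $k\ge N^\xi u$, both $F$ and $F^{-1}$ can be applied to $k$ vectors with at most $A$ operations per entry. We write $c(G)\le A$ if for every $H\le G$ and every cocycle on $H$, there is a system of models in which every admissible bundle has a decomposition of cost at most $A$. Taking $H=L$, $\alpha=1$ and $u=1$, we see that Theorem~\ref{thm:tame} follows from a bound $c(L)=O(N^{\lambda+\eps})$.

Most steps of the algorithm have the following form. For $t\ge1$, let $\mu(t)$ be the supremum of the cost per entry of multiplying a $P\times m$ input by a fixed $m\times m$ matrix, over all $m,P$ for which there is an integer $D\ge1$ with
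\begin{equation}\label{eq:step}
m\le tD,\qquad mD\le N,\qquad P\ge N^\xi D .
\end{equation}
For example, changing the bases of the fibers of an admissible bundle costs at most $\mu(1)$, as we see by taking $m=D=u$.

\begin{lemma}\label{lem:mu}
For every $\eps>0$, we have $\mu(t)=O(tN^{\lambda+\eps})$.
\end{lemma}
\begin{proof}
Let $n=\min(m,D)$. Then $n\le\sqrt N$, $m/n\le t$ and $P\ge n^{1+2\xi}$. After transposing, the product splits into $O((m/n)^2P/n^{1+2\xi})$ products of the shape in \eqref{eq:mm}. The total cost is $O(mP\cdot(m/n)N^{\lambda+\eps})$.
\end{proof}

\subsection{Chains of subgroups}

The following lemma is a version of the subgroup reduction of \citet{beth} and \citet{clausen}, in which the index of a subgroup is replaced by a number of orbits.

\begin{lemma}\label{lem:chain}
Let $G=L_0\ge L_1\ge\cdots\ge L_a=1$. Suppose that in every transitive $G$-set of size at most $N$, every $L_i$-orbit splits into at most $t$ orbits of $L_{i+1}$. Then $c(G)\le a\mu(t)$.
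\end{lemma}
\begin{proof}
Fix $H\le G$ and a cocycle, and set $H_i=H\cap L_i$. Choose models for $H_a,H_{a-1},\ldots,H_0$ in this order, so that each model of $H_i$ restricts to a block diagonal sum of models of $H_{i+1}$.

Let $\V$ be an admissible bundle over $X=H/K$. We view $X$ as a subset of $G/K$, which has size $[G:H]|X|\le N$. If $ghK=h'K$ with $h,h'\in H$, then $g\in H$. Thus two points of $X$ in the same $L_{i+1}$-orbit are in the same $H_{i+1}$-orbit. It follows that each $H_i$-orbit $Z\subseteq X$ splits into at most $t$ orbits of $H_{i+1}$.

For the trivial group $H_a$, the given coordinates already decompose every fiber. Suppose that we have applied decompositions over all $H_{i+1}$-orbits. Over an $H_i$-orbit $Z$, they combine into an $H_{i+1}$-decomposition of $\V_Z$. By \eqref{eq:frob}, its multiplicities satisfy $m_\sigma\le td_\sigma u$ and $m_\sigma d_\sigma u\le|X|u^2\le N$. By the choice of models, an $H_i$-decomposition of $\V_Z$ is also an $H_{i+1}$-decomposition, after reordering coordinates. By Schur's lemma, we can pass to it using one invertible $m_\sigma\times m_\sigma$ matrix for each $\sigma$. For a batch of $k\ge N^\xi u$ vectors, this is a product as in \eqref{eq:step}, with $D=d_\sigma u$ and $P=kd_\sigma$. Each of the $a$ stages therefore costs at most $\mu(t)$ per entry. The inverse decomposition applies the inverse matrices in the opposite order.
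\end{proof}

The assumption always holds with $t=\max_i[L_i:L_{i+1}]$. In particular, $c(G)\le\mu(|G|)$.

\subsection{Reduction to simple groups}

We use Clifford theory for projective representations \citep[Section 8]{mackey}, in the following form. Fix a cocycle $\alpha$ on $H$ and a normal subgroup $M$. The group $H$ permutes the isomorphism classes of irreducible $\alpha$-representations of $M$. Choose one $\sigma$ from each orbit, and let $I=I_\sigma$ be its stabilizer. Then $\sigma$ extends to a projective representation $\tilde\sigma$ of $I$, and there is a cocycle $\alpha_\sigma$ on $I/M$, with the following properties.
\begin{enumerate}
\item The representations $\Ind_I^H(\tilde\sigma\otimes\tau)$, where $\sigma$ is one of the chosen representatives and $\tau$ is an irreducible $\alpha_\sigma$-representation of $I/M$, list the irreducible $\alpha$-representations of $H$ without repetition.
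\item For every $\alpha$-representation $(\V,\pi)$, the space $\U_\sigma=\Hom_M(\sigma,\V)$ is an $\alpha_\sigma$-representation of $I/M$ under $h\cdot\phi=\pi(h)\phi\,\tilde\sigma(h)^{-1}$. The map $g\otimes v\otimes\phi\mapsto\pi(g)\phi(v)$ is an isomorphism
\begin{equation}\label{eq:clifford}
\bigoplus_\sigma\Ind_{I_\sigma}^H(\tilde\sigma\otimes\U_\sigma)\cong\V .
\end{equation}
\end{enumerate}
Neither $\tilde\sigma$ nor $\alpha_\sigma$ depends on $\V$.

\begin{lemma}\label{lem:normal}
Let $1=G_0\le G_1\le\cdots\le G_a=G$ be normal subgroups of $G$ with $c(G_i/G_{i-1})\le A$ for all $i$. Then $c(G)\le(A+\mu(1))\log_2N+\mu(1)$.
\end{lemma}
\begin{proof}
We prove the following statement by induction on $a$. For every $H\le G$ and every cocycle there are models such that every admissible bundle over $X$, \emph{after a suitable change of the bases of its fibers}, has a decomposition of cost at most $(A+\mu(1))\log_2|X|$. The lemma follows, because the change of bases costs at most $\mu(1)$. When $a=0$ there is nothing to compute.

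\emph{Choice of models.} Let $M=H\cap G_1$. For $M$, use the models given by $c(G_1)\le A$. For each representative $\sigma$, the group $I/M$ is a subgroup of $G/G_1$ of index at most $[G:I]$. For this group and the cocycle $\alpha_\sigma$, use the models given by the induction hypothesis. Fix coset representatives $g_i$ for $I$ in $H$, so that
\[
\Ind_I^H(\tilde\sigma\otimes\tau)=\bigoplus_i(g_i\otimes\sigma)\otimes\tau .
\]
Each $g_i\otimes\sigma$ is an irreducible representation of $M$, and we give it a basis in which it equals one of the models of $M$. As $\sigma$ and $i$ vary, each model of $M$ appears exactly once. The products of these bases with the basis of the model $\tau$ define our models for $H$. They do not depend on a bundle.

\emph{The smaller bundles.} Let $\V$ be an admissible bundle over $X$, and let $b$ be the common size of the $M$-orbits $Z\subseteq X$. We have
\[
\U_\sigma=\bigoplus_Z\U_{\sigma,Z},\qquad \U_{\sigma,Z}=\Hom_M(\sigma,\V_Z),
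\]
and $I/M$ permutes these summands. So $\U_\sigma$ is a direct sum of bundles for $I/M$, one for each orbit $X'$ of non-zero summands. Clearly $|X'|\le|X|/b$. Let $u'$ be the fiber dimension over $X'$. By \eqref{eq:frob} applied to $\V_Z$, and by counting dimensions in \eqref{eq:clifford},
\[
u'\le d_\sigma u,\qquad [H:I]\,|X'|\,d_\sigma u'\le|X|u .
\]
Consequently,
\[
[G:I]\,|X'|\,u'^2\le[G:H]\,[H:I]\,|X'|\,u'd_\sigma u\le[G:H]\,|X|\,u^2\le N .
\]
These bundles are therefore admissible in $G/G_1$. We give their fibers $\U_{\sigma,Z}$ the bases supplied by the induction hypothesis.

\emph{First stage.} Under \eqref{eq:clifford}, the space $(g_i\otimes\sigma)\otimes\U_{\sigma,Z}$ is an isotypic component of the $M$-representation $\V_{g_iZ}$. The bases we have chosen thus define an $M$-decomposition over every $M$-orbit. The first stage computes these coordinates.

If $b=1$, they are just a new basis in each fiber. We take these as the bases allowed in the statement, and the stage costs nothing. Suppose that $b\ge2$. Each $\V_Z$ is a bundle for $M$, and it is admissible in $G_1$ because $[G_1:M]\le[G:H]$. So it has a decomposition of cost at most $A$. By Schur's lemma, this differs from the decomposition we want by one invertible matrix for each model of $M$. By \eqref{eq:frob}, the correction for a model of dimension $d$ satisfies \eqref{eq:step} with $t=1$ and $D=du$. In both cases, the first stage costs at most $(A+\mu(1))\log_2b$.

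\emph{Second stage.} We now apply the inductive decomposition of each bundle over $X'$ to the factor $\U_\sigma$ in \eqref{eq:clifford}. A batch of $k\ge N^\xi u$ vectors in $\V$ gives $k[H:I]d_\sigma\ge N^\xi u'$ vectors in this bundle, as required. The cost is at most $(A+\mu(1))\log_2(|X|/b)$. By the choice of models, the result is an $H$-decomposition of $\V$. The inverses of both stages satisfy the same bounds, and adding the two costs completes the induction.
\end{proof}

Every finite group has a series of normal subgroups whose factors are powers $S^j$ of simple groups. In turn, $S^j$ has a series of normal subgroups whose factors are $S$. Applying Lemma~\ref{lem:normal} twice, we see that if $c(S)\le A$ for every composition factor $S$ of $G$, then
\begin{equation}\label{eq:reduction}
c(G)=O\!\left((A+\mu(1))\log^2N\right).
\end{equation}

\subsection{Simple groups}

\begin{lemma}\label{lem:simple}
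Let $0<\delta\le1$ and $\eps>0$. Every $(N,\delta)$-tame simple group $S$ satisfies $c(S)=O(N^{\lambda+\eps+248\sqrt\delta}\log N)$, where the implied constant depends only on $\xi,\eps,\delta$.
\end{lemma}
\begin{proof}
We use Lemmas~\ref{lem:mu} and~\ref{lem:chain} throughout. If $S$ has no proper subgroup of index at most $N$, the chain $S\ge1$ gives $c(S)\le\mu(1)$. We therefore assume that it has one. The bound $c(S)\le\mu(|S|)$ handles all groups whose order is bounded in terms of $\delta$. It also handles the exceptional groups of Lie type, for which $|S|\le q^{248}\le N^{248\delta}$. Three families remain.

\emph{Cyclic groups of prime order $p\le N$.} If $X$ is a single point, a decomposition is a change of basis in one fiber. Otherwise $H=S$ and $|X|=p$. Rescale the operator of a generator so that its $p$-th power is the identity, and use it to carry a basis of one fiber to all the others. In these bases the operator is a cyclic shift. A decomposition then consists of $u$ discrete Fourier transforms of length $p$, each of which takes $O(p\log p)$ operations \citep[Chapter 13]{bcs}. Thus $c(S)\le\mu(1)+O(\log N)$.

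\emph{Alternating groups $A_n$.} If $n\le N^\delta$, the chain of point stabilizers gives $c(S)\le n\mu(n)$. Suppose that $N^\delta<n\le N$, and set $j=\lceil1/\delta\rceil+1$. We may assume that $n$ is large in terms of $j$, so that $N<\binom nj$. For such $n$, every subgroup of $A_n$ of index less than $\binom nj$ contains the pointwise stabilizer of fewer than $j$ points \citep[Theorem 5.2A]{dixon}. Hence every transitive $A_n$-set of size at most $N$ is an equivariant image of an orbit in $\{1,\ldots,n\}^j$.

Starting from the set $\{1,\ldots,n\}$, repeatedly split every block of size at least two into two nearly equal parts. After $\lceil\log_2n\rceil$ rounds all blocks are singletons. Let $J_i\le S_n$ be the subgroup which preserves each block of round $i$, and let $L_i=J_i\cap A_n$. The $J_i$-orbit of a $j$-tuple is determined by which of its entries are equal, and by the block of each entry. It therefore splits into at most $2^j$ orbits of $J_{i+1}$, and into at most $2^{j+1}$ orbits of $L_{i+1}$. We obtain $c(S)\le\lceil\log_2N\rceil\,\mu(2^{j+1})$.

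\emph{Classical groups with $q\le N^\delta$.} Write $S=\Omega/Z(\Omega)$, where $\Omega$ is a special linear, special unitary or symplectic group, or the commutator subgroup of an orthogonal group. Subgroups, cocycles and bundles of $S$ pull back to $\Omega$, and this preserves indices and irreducibility. So it suffices to bound $c(\Omega)$. Let $E_0$ be the natural module of $\Omega$, over a field of size $Q\in\{q,q^2\}$. By (S1), $\dim E_0=O(\log N)$. Orthogonal groups of odd dimension in characteristic two are isomorphic to symplectic groups, so we can assume that the associated bilinear or Hermitian form is non-degenerate. We refer to \citet{taylor} for the standard facts used below.

If $E_i$ contains a hyperbolic pair of vectors, let $E_{i+1}$ be its orthogonal complement in $E_i$. In the linear case, use instead a vector and a linear functional taking the value one on it, and let $E_{i+1}$ be the kernel of the functional. Let $J_0$ be the full isometry group of $E_0$, or $\mathrm{GL}(E_0)$ in the linear case. Let $J_{i+1}$ be the stabilizer in $J_i$ of the chosen pair, which is the corresponding group of $E_{i+1}$. Set $L_i=J_i\cap\Omega$, so that $[J_i:L_i]\le[J_0:\Omega]\le Q^2$. The process ends after $O(\log N)$ steps, in dimension at most two. The last group has order at most $Q^4$, and we append the trivial group to the chain.

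It remains to bound the splitting of orbits in the other steps. The set $L_i/L_{i+1}$ is an orbit of pairs. For an integer $j\ge1$, let $R_j$ be the number of $L_i$-orbits on $(L_i/L_{i+1})^j$. By Witt's lemma, the $J_i$-orbit of a tuple of $2j$ vectors is determined by its space of linear relations and by the values of the form on it. There are at most $Q^{4j^2}$ possibilities for each. In the linear case, the orbit of $j$ vectors and $j$ functionals is determined by their two spaces of relations and by their pairings, which gives the same bound. Hence $R_j\le Q^{8j^2+2}\le Q^{10j^2}$.

Let $K\le L_i$ have index at most $N$, and let $t$ be the number of $L_{i+1}$-orbits on $L_i/K$. This is also the number of $K$-orbits on $L_i/L_{i+1}$. Let $\chi(g)$ be the number of fixed points of $g$ on the latter set. By Burnside's lemma and Jensen's inequality,
\[
t^j=\Big(\frac1{|K|}\sum_{g\in K}\chi(g)\Big)^j\le\frac1{|K|}\sum_{g\in K}\chi(g)^j\le\frac N{|L_i|}\sum_{g\in L_i}\chi(g)^j=NR_j .
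\]
Taking $j=\lceil\delta^{-1/2}\rceil$ and using $Q\le N^{2\delta}$, we get $t\le N^{1/j}Q^{10j}\le N^{41\sqrt\delta}$. Thus $c(\Omega)=O(\mu(N^{41\sqrt\delta})\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Apply Lemmas~\ref{lem:mu} and~\ref{lem:simple} with $\eps/3$ in place of $\eps$, and choose $\delta\le1$ so that $248\sqrt\delta\le\eps/3$. Then \eqref{eq:reduction} gives $c(L)=O(N^{\lambda+2\eps/3}\log^3N)=O(N^{\lambda+\eps})$.
\end{proof}

\section{Proof for almost all degrees}\label{app:almost}

To prove Theorem~\ref{thm:almost}, we can replace $G$ by the permutation group it induces on $X$. If this group is tame, we apply Theorems~\ref{thm:tame} and~\ref{thm:algorithm} with $L=G$ and $\xi=0$. It therefore suffices to prove the following lemma.

\begin{lemma}
For every $\delta>0$, the integers $N$ for which some transitive permutation group of degree $N$ is not $(N,\delta)$-tame have density zero.
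\end{lemma}
\begin{proof}
We show that there are $o(x)$ such integers in $(x/2,x]$. Let $S$ be a composition factor of Lie type, with $q>N^\delta$, of a transitive group of degree $N$ in this interval.

Then $S$ is also a composition factor of a primitive group whose degree $b$ divides $N$. This follows by induction on $N$: the kernel of the action on a system of blocks is a subdirect product of normal subgroups of the transitive groups induced on the blocks. Next, $S$ is a quotient of a subgroup of $S_b$. A chain of point stabilizers in that subgroup has indices at most $b$, and its image in $S$ shows that $\iota(S)\le b$. By (S1),
\[
b\ge y:=c_0(x/2)^{\delta/2}.
\]

\citet{cnt} proved that the number of integers $b\le z$ which are degrees of primitive groups other than $A_b$ and $S_b$ is $2\pi(z)+O(\sqrt z)$, where $\pi$ counts primes. The numbers $p$ and $p+1$, for primes $p\ge5$, are such degrees, so only $O(\sqrt z)$ other values occur. A non-solvable primitive group of prime degree $b$, other than $A_b$ and $S_b$, has $b\in\{11,23\}$ or $b=(Q^n-1)/(Q-1)$ for a prime power $Q$ \citep[Sections 3.5 and 7.7]{dixon}. There are $O(\sqrt z)$ such primes up to $z$, because $n=2$ forces $Q$ to be a power of two. Thus, unless $b=p+1$, the degree $b$ lies in a fixed set with $O(\sqrt z)$ elements up to $z$. The elements of this set which are at least $y$ have $O(x/\sqrt y)=o(x)$ multiples up to $x$.

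It remains to count the integers $N=(p+1)k\le x$ with $p+1\ge y$. We follow an idea of \citet{wagstaff}. Fix $0<\theta<1/2$. The number of these integers with $k\le x^\theta$ is at most
\[
\sum_{k\le x^\theta}\pi(x/k)=O(\theta x+x/\log x).
\]
Suppose now that $k>x^\theta$. Let $\nu(n)$ be the number of prime factors of $n$, counted with multiplicity. By the Hardy--Ramanujan theorem, $\nu(n)\sim\log\log z$ for almost all $n\le z$. Likewise, $\nu(p+1)\ge(1-o(1))\log\log z$ for almost all primes $p\le z$ \citep{halberstam}. Only $o(x)$ integers $N\le x$ have $\nu(N)>1.2\log\log x$. For the others, $\nu(k)$ or $\nu(p+1)$ is at most $0.6\log\log x$.

In the first case, each $p$ contributes $o(x/p)$ values of $k$, uniformly in $p$ because $x/(p+1)>x^\theta$. The sum of $1/p$ over $y-1\le p\le x$ is bounded in terms of $\delta$, so the total is $o(x)$. In the second case, each $k\le x/y$ contributes $o(\pi(x/k))=o(x/(k\log y))$ values of $p$, again uniformly, and the total is $o(x)$. Letting $\theta\to0$ concludes the proof.
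\end{proof}

\end{document}
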